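# Universal Property of a Frozen Convolutional Layer with Trainable Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional neural network with zero padding can approximate every continuous map between signals of a given length. Hwang and Kang, who proved this, identified the padding as the reason. We ask whether the padding can do all of the work. We freeze one layer, repeat it, and train only the two numbers used to pad each copy. For every leaky ReLU and every number of channels $c\ge2$, we give an explicit bias-free kernel of size three that works for all signal lengths $d$. On inputs with fewer than $c$ channels, it approximates every fully connected network of width $cd$ by the choice of padding values alone. The depth is polynomial in the size of that network and logarithmic in the inverse error, and the logarithm is necessary. Consequently, the frozen layer has the universal property with $c_x+c_y$ channels, where $c_x$ and $c_y$ are the numbers of input and output channels. For one output channel, no convolutional network with fewer channels is universal, even if all of its parameters are trained.

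**Keywords:** Convolutional Neural Network, Universal Approximation, Padding, Frozen Weights

## 1. Introduction

A convolutional neural network (CNN) applies the same local rule at every position of a signal. It can therefore approximate general continuous maps only if something breaks translation equivariance. Hwang and Kang (2022) proved that zero padding does so. They determined the minimum depth for the universal property with kernels of size three. They also showed that $c_x+c_y+2$ channels suffice when the depth is unlimited.

In their construction, the padding tells the positions apart, while the target function is stored in the kernels and biases. It is natural to ask whether the kernels and biases need to change at all. Can one fixed layer approximate every continuous function if we choose only the values with which it is padded?

There are reasons to doubt this, especially at small width. A padding value acts only on one end of the signal, and the layer keeps transforming the interior while the effect travels inward. At the minimum width there is also no spare channel in which to carry instructions.

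Nevertheless, the answer is yes. For example, let $\sigma(t)=\max(t,9t/25)$ and consider the two-channel layer

$$
h_i\longmapsto \sigma\left(\frac{5}{12}\begin{bmatrix}-3&5\\-5&3\end{bmatrix}h_i+\frac{5}{24}\begin{bmatrix}-1&3\\-3&9\end{bmatrix}(h_{i-1}+h_{i+1})\right),\qquad 1\le i\le d. \tag{1}
$$

Put the input in the first channel and zero in the second. Apply (1) repeatedly, each time padding with one number on the left and one on the right, and read the first channel. For every $d$, these maps approximate every continuous function from a compact subset of $\mathbb R^d$ to $\mathbb R^d$.

We prove the following for the leaky ReLU of any slope in $(0,1)$.

- One frozen layer with $c>c_x$ channels approximates every fully connected network with the same number $cd$ of neurons per layer, at a polynomial cost in depth (Theorem 6). The dependence on the error is optimal (Proposition 7).
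- The frozen layer is universal exactly when fully connected networks of width $cd$ are. In particular, $c_x+c_y$ channels suffice, and this is the minimum when $c_y=1$ (Theorem 8).
- The zero padding theorem with $c_x+c_y+2$ channels remains true when all kernels are frozen and only two biases per layer are trained (Corollary 9).

We also obtain a fixed ReLU layer that is universal when only a frame around its input is trained (Corollary 10).

## 2. Related Works

For multilayer perceptrons (MLPs) from $\mathbb R^a$ to $\mathbb R^b$, Hanin and Sellke (2017) proved that width $a+b$ suffices with the ReLU. Width $a$ does not suffice (Hanin and Sellke, 2017; Johnson, 2019). Chu and Weinkove (2026) proved the lower bound $a+\min(a,b)$ for continuous monotone activations when $a\in\{2,3,4,7,8\}$. The only approximation theorem that we use is the upper bound of Hanin and Sellke.

The closest work on CNNs is Hwang and Kang (2022), which covers a much larger class of activations than ours. Stier (2026) gave exact and quantitative conversions of shallow zero padding CNNs into deep narrow ones. Cai and Tai (2026) showed that flows controlled by zero padding convolutions and one shared bias can approximate all orientation-preserving diffeomorphisms. Lin et al. (2022) treated shift-equivariant targets, and Liu et al. (2022) treated networks with general Toeplitz weights. In all of these results the kernels depend on the target and vary with the depth.

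Other studies restrict what is trained. Zhang et al. (2023) repeat one block, whose weights depend on the target. Cai (2024) composes maps from a finite vocabulary that depends on the dimension. Williams et al. (2025) train the biases of wide random networks. Universality by prompting is known for transformers (Petrov et al., 2024a; Hsu and Lai, 2026) and for recurrent models (Petrov et al., 2024b). The last result is the nearest to ours in form, since a fixed cell is driven by a chosen sequence. That cell is built for a given input dimension and uses additional state to process the prompt. For vision models, trainable frames were introduced by Elsayed et al. (2019) and Bahng et al. (2022), and Englert and Lazić (2022) analyzed reprogramming for two-layer networks. We know of no earlier universal approximation theorem in which only the padding is trained.

Our proof borrows several ideas. Steering a string from its ends by travelling waves is classical (Russell, 1978), as is focusing a wave with a matched pulse (Fink, 1992). Raussendorf (2005) used the periodic evolution of an open chain to address single qubits. Approximating matrices by words in finitely many gates follows the pattern of the Solovay–Kitaev theorem (Dawson and Nielsen, 2006), although we do not use that theorem. Shifting data into a linear piece of the activation is standard for narrow networks.

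## 3. Notation and Definition

Fix $\alpha\in(0,1)$ and let $\sigma(t)=\max(t,\alpha t)$, applied componentwise. Fix $c\ge2$ and $d\ge1$, and put

$$n:=cd,\qquad p:=c(d+1).$$

For $h\in\mathbb R^{c\times d}$, superscripts index channels and subscripts index positions, so $h_i\in\mathbb R^c$. We identify $\mathbb R^{c\times d}$ with $\mathbb R^n$ by giving the neuron $(m,i)$, in channel $m$ at position $i$, the number $(i-1)c+m$.

The all-ones elements of $\mathbb R^c$ and $\mathbb R^n$ are $\mathbf 1_c$ and $\mathbf 1$. Standard basis vectors and matrix units are $e_j$ and $E_{j,k}$, and $[X,Y]:=XYX^{-1}Y^{-1}$. Norms are Euclidean norms and the associated operator norms. The letter $C$ denotes positive constants that depend only on $c$ and $\alpha$ and may change from line to line.

- **Constant Padding Convolution:** A kernel is a triple $W=(W_{-1},W_0,W_1)$ of $c\times c$ matrices. For $u=(u^-,u^+)\in\mathbb R^2$, define
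$$
(W\circledast_u h)_i:=W_{-1}h_{i-1}+W_0h_i+W_1h_{i+1},\qquad h_0:=u^-\mathbf 1_c,\quad h_{d+1}:=u^+\mathbf 1_c.
$$
This is linear in the pair $(h,u)$. The case $u=0$ is the zero padding convolution.

- **Padding-Trained Network:** Let $\Phi_u(h):=\sigma(W\circledast_u h)$. For $\mathbf u=(u_1,\dots,u_N)$, let $\Phi_{\mathbf u}:=\Phi_{u_N}\circ\dots\circ\Phi_{u_1}$. For $c_x,c_y\le c$, a padding-trained network of depth $N$ is a map
$$
\mathrm{pr}\circ\Phi_{\mathbf u}\circ\iota:\mathbb R^{c_x\times d}\to\mathbb R^{c_y\times d},
$$
where $\iota$ appends zero channels and $\mathrm{pr}$ keeps the first $c_y$ channels.

- **Wave Kernel:** Let $\gamma\in(0,1/c)$ be the unique solution of
$$
1+\frac{2(c-1)\gamma^2}{1-c\gamma}=\frac1{\sqrt{1-\alpha}}. \tag{2}
$$
It exists because the left side increases from $1$ to $\infty$. Put
$$
P:=(1-c\gamma)I+\gamma\mathbf 1_c\mathbf 1_c^T,\qquad P^{-1}=\frac{I-\gamma\mathbf 1_c\mathbf 1_c^T}{1-c\gamma}.
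$$
The entries of $P$ are positive, those of $P^{-1}$ are nonzero, and $P\mathbf 1_c=\mathbf 1_c$. The cyclic shift $Z(y^1,\dots,y^c):=(y^2,\dots,y^c,y^1)$ commutes with $P$. Define
$$
V_{-1}:=PE_{c,2}P^{-1},\qquad V_0:=P(Z-2E_{c,1})P^{-1},\qquad V_1:=PE_{c,c}P^{-1}.
$$
The wave kernel is $W:=\alpha^{-1/2}V$. It does not depend on $d$. The layer (1) is the case $c=2$, $\alpha=9/25$, $\gamma=1/4$. Unless stated otherwise, $W$ is the wave kernel.

- **Gates and Programs:** Let $T\in\mathbb R^{n\times n}$ be the matrix of $h\mapsto V\circledast_0h$, which is invertible by Lemma 1 below. Let $D_j$ multiply the $j$-th coordinate by $\alpha$, and let $\sigma_j$ apply $\sigma$ to the $j$-th coordinate only. A *gate* is one of the maps $T^{\pm1}$, $D_j^{\pm1}$, $\sigma_j$, or a translation of $\mathbb R^n$. A *program* is a composition of gates in which the exponents of $T$ sum to a multiple of $p$.

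## 4. Main Theorem

### 4.1 Problem Formulation

A family of networks has the universal property if it is dense in $C(K,\mathbb R^{c_y\times d})$, in the uniform norm, for every compact $K\subset\mathbb R^{c_x\times d}$. An MLP of depth $L$ and width $n$ is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_1$ with affine $A_l$ and hidden dimensions at most $n$. Every padding-trained network is such an MLP. Our goal is an approximate converse.

It is convenient to work with $\Psi_u(h):=\sigma(V\circledast_uh)$ and the corresponding compositions $\Psi_{\mathbf u}$. Positive homogeneity gives

$$
\Phi_{\mathbf u'}=\alpha^{-N/2}\,\Psi_{\mathbf u},\qquad\text{where } u'_t:=\alpha^{-(t-1)/2}u_t. \tag{3}
$$

We use the padding to create a large background signal, which decides where $\sigma$ acts on the data. For $a,b\in\mathbb R^n$, we say that a continuous map $f:\mathbb R^n\to\mathbb R^n$ is *carried from $a$ to $b$ in $N$ steps* if the following holds. For every compact $K\subset\mathbb R^n$ and every sufficiently large $M$, there is a sequence $\mathbf u$ of length $N$ such that

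$$
\Psi_{\mathbf u}(Ma+z)=Mb+f(z)\qquad\text{for all }z\in K.
$$

Carried maps with matching backgrounds can be composed, and their numbers of steps add.

### 4.2 Lemmas

The first lemma solves the linear part of the layer by travelling waves.

**Lemma 1** For $F,G:\mathbb Z\to\mathbb R$, integers $t,i$, and $m\in[1,c]$, put

$$
y_i^m(t):=F(t+m+i)+G(t+m-(c-1)i),\qquad a_i(t):=Py_i(t).
$$

Call $a(t):=(a_1(t),\dots,a_d(t))\in\mathbb R^{c\times d}$ the *wave* with profiles $F,G$. The following statements hold.

1. For every $t$ there is $u(t)\in\mathbb R^2$ with $a(t+1)=V\circledast_{u(t)}a(t)$. In particular, $V\circledast_{(1,1)}\mathbf 1=\mathbf 1$.
2. The state $a(t)$ depends only on $F$ on $t+I_F$ and $G$ on $t+I_G$, where $I_F:=[2,c+d]$ and $I_G:=[1-(c-1)d,1]$. Each interval has fewer than $p$ elements.
3. $T^p=I$.
4. For every $b\in\mathbb R^n$ there is a wave with $a(-p)=0$ and $a(0)=b$.

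**Proof** In the coordinates $y_i=P^{-1}h_i$, convolution with $V$ is the map $y\mapsto\tilde y$ given by

$$
\tilde y_i^m=y_i^{m+1}\quad(m<c),\qquad \tilde y_i^c=y_{i-1}^2-y_i^1+y_{i+1}^c. \tag{4}
$$

Substitution shows that each of the two summands of $y_i^m(t)$ satisfies this recursion. Outside $[1,d]$, it reads only $y_0^2$ and $y_{d+1}^c$. Since $P^{-1}\mathbf 1_c=\mathbf 1_c$, we can take $u(t)=(y_0^2(t),y_{d+1}^c(t))$. The profiles $F=G=1/2$ give the constant wave $\mathbf 1$. This proves statement 1, and statement 2 follows from the definition.

Let $F$ be $p$-periodic and $G=-F$. Then $y_0(t)=y_{d+1}(t)=0$, so $a(t)=T^ta(0)$ for $t\ge0$, and $T^pa(0)=a(0)$. If $a(0)=0$, then

$$
0=y_1^1(t)=F(t+2)-F(t+2-c)\qquad(t\ge0),
$$

so $F$ is $c$-periodic. The linear map $F\mapsto a(0)$ therefore has rank at least $p-c=n$ and is onto. This proves statement 3.

For statement 4, choose profiles with $a(0)=b$ and set them to zero outside $I_F$ and $I_G$. By statement 2, $a(0)$ is unchanged and $a(-p)=0$. ∎

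The next lemma shows that the padding can activate any single neuron. Two pulses, one from each end, lower the background to zero only where they meet.

For $a\in\mathbb R^n$, let $\Delta_a$ be the composition of all $\sigma_j$ with $a_j=0$ and all $D_j$ with $a_j<0$. This is a positively homogeneous bijection that depends only on the signs of the entries of $a$.

**Lemma 2** The following statements hold.

1. If $b=V\circledast_ua$, then $\Delta_b\circ T$ is carried from $a$ to $\sigma(b)$ in one step.
2. The gates $T$, $T^{-1}$, any translation, $\sigma_j$, and $D_j$ are carried from $\mathbf 1$ to $\mathbf 1$ in $1$, $p-1$, $p$, $2p$, and $4p$ steps, respectively.

**Proof** We have $V\circledast_{Mu}(Ma+z)=Mb+Tz$. If $b_j\ne0$, the $j$-th entry has the sign of $b_j$ for all $z\in K$ once $M$ is large. Hence $\sigma(Mb+Tz)=M\sigma(b)+\Delta_b(Tz)$, which is statement 1. Taking $a=b=\mathbf 1$ gives $T$, and then $T^{-1}=T^{p-1}$.

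For the translation by $b$, take the wave of Lemma 1(4) and pad with $(M,M)+u(t)$ for $-p\le t<0$. For large $M$, the successive states $M\mathbf 1+a(t)+T^{t+p}z$ are positive, so $\sigma$ does not change them. The last one is $M\mathbf 1+b+z$.

Now let $j=(m_0,i_0)$. Let $r:\mathbb Z\to\mathbb R$ be row $m_0$ of $P$, extended by zero, and let $\nu:=\sum_mr(m)^2$. Take

$$
F(s):=\frac12-\frac{r(s-i_0)}{2\nu},\qquad G(s):=\frac12-\frac{r(s+(c-1)i_0)}{2\nu}.
$$

With $\rho_k(s):=\sum_mP_{k,m}\,r(m+s)$, the resulting wave is

$$
a_i^k(t)=1-\frac{\rho_k(t+i-i_0)+\rho_k\big(t-(c-1)(i-i_0)\big)}{2\nu}.
$$

The rows of $P$ are distinct, have equal norms, and have support $[1,c]$. By the Cauchy–Schwarz inequality, $\rho_k(s)\le\nu$, with equality only for $k=m_0$ and $s=0$. Thus $a_i^k(t)>0$ except at $(k,i,t)=(m_0,i_0,0)$, where it is zero.

The profiles equal $1/2$ outside $I_F$ and $I_G$, so $a(\pm p)=\mathbf 1$. Applying statement 1 along this wave from $t=-p$ to $t=p$ carries $T^p\circ\sigma_j\circ T^p=\sigma_j$.

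Finally, on any compact set, $D_jz=\sigma_j(z-\beta e_j)+\alpha\beta e_j$ for large $\beta$. This takes $p+2p+p$ steps. ∎

We next generate linear maps from the gates. Equation (2) was chosen so that the following lemma holds exactly.

**Lemma 3** For neurons $j,j'\in[1,n]$ with $|j-j'|=1$, some program of at most $C$ gates equals $I+\theta E_{j,j'}$. Here $\theta\ne0$ belongs to a finite set that depends only on $c$ and $\alpha$.

**Proof** Solving (4) for $y$ shows that $T^{-1}$ is the zero padding convolution with kernel

$$
\big(PE_{1,1}P^{-1},\ \ P(Z^T-2E_{1,c})P^{-1},\ \ PE_{1,c-1}P^{-1}\big). \tag{5}
$$

Fix a position $i$ and the neurons $l:=(1,i)$ and $k:=(c,i)$. Let $v:=Te_l$ and $w^T:=e_l^TT^{-1}$. Their nonzero blocks are as follows, where positions outside $[1,d]$ are omitted.

| Position | Block of $v$ | Block of $w^T$ |
|---|---|---|
| $i-1$ | $(P^{-1})_{c,1}\,Pe_c$ | $P_{1,1}\,e_1^TP^{-1}$ |
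| $i$ | $e_c-2(P^{-1})_{1,1}\,Pe_c$ | $e_c^T-2P_{1,1}\,e_c^TP^{-1}$ |
| $i+1$ | $(P^{-1})_{2,1}\,Pe_c$ | $P_{1,1}\,e_{c-1}^TP^{-1}$ |

By (2),

$$
v_k=w_k=1-\frac{2(1-(c-1)\gamma)(1-\gamma)}{1-c\gamma}=-\frac1{\sqrt{1-\alpha}}.
$$

All other entries of these blocks are also nonzero, because $P$ and $P^{-1}$ have no zero entry.

Let $Q:=TD_lT^{-1}$. Then $Q^{\pm1}=I+(\alpha^{\pm1}-1)vw^T$, and therefore

$$
Q_{k,k}=0,\qquad (Q^{-1})_{k,k}=1+\alpha^{-1}.
$$

Put $\xi:=Qe_k$, $\zeta^T:=e_k^TQ^{-1}$, and $Y:=QD_kQ^{-1}=I+(\alpha-1)\xi\zeta^T$. Since $\xi_k=0$, we have $D_k\xi=\xi$ and $e_k^TY=e_k^T$. With $\theta_0:=(\alpha-1)(\alpha^{-2}-1)\neq0$, it follows that

$$
D_kYD_k^{-1}=Y+\theta_0\,\xi e_k^T,\qquad [D_k,Y]=I+\theta_0\,\xi e_k^T.
$$

For $j\ne k$ we have $\xi_j=(\alpha-1)v_jw_k$, and hence

$$
\big[D_j,[D_k,Y]\big]=I+\theta_0(\alpha-1)^2v_jw_k\,E_{j,k}.
$$

The same calculation applies to $Q^T$, with $v$ and $w$ exchanged. Transposing the resulting word expresses $I+\theta_0(\alpha-1)^2w_jv_kE_{k,j}$ in terms of $Q^{\pm1}$, $D_j^{\pm1}$, and $D_k^{\pm1}$. Both coefficients are nonzero when $j$ lies at position $i-1$, $i$, or $i+1$.

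This proves the lemma when one of $j,j'$ is in channel $c$. Otherwise $j$ and $j'$ lie at the same position $i$, and we use

$$
[I+sE_{j,k},\,I+tE_{k,j'}]=I+stE_{j,j'}.
$$

In every word above, the exponents of $T$ sum to zero. ∎

A *planar factor* is a matrix that acts on two consecutive coordinates as a rotation or as $\mathrm{diag}(t,1/t)$ with $t\in[\alpha,1]$, and fixes the other coordinates.

**Lemma 4** For $\eta\in(0,1]$, every planar factor is within $\eta$ of a matrix given by a program of at most $C\log(2/\eta)$ gates.

**Proof** Let $S_+(\tau)$ and $S_-(\tau)$ be the upper and lower $2\times2$ shears with off-diagonal entry $\tau$. The rotation by $\phi\in[-\pi/2,\pi/2]$ is $S_+(-\tan\frac\phi2)S_-(\sin\phi)S_+(-\tan\frac\phi2)$, and

$$
\mathrm{diag}(t,1/t)=S_+(t)S_-(-1/t)S_+(t)\,S_+(-1)S_-(1)S_+(-1).
$$

Thus every planar factor is a product of at most six shears $I+\tau E_{j,j'}$ with $|\tau|\le1/\alpha$. It suffices to approximate each within $\eta/C$.

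Let $S=I+\theta E_{j,j'}$ be given by Lemma 3. Greedy expansion gives integers $\nu_0,\dots,\nu_q$ with $|\nu_s|\le C$ and $|\tau/\theta-\sum_s\nu_s\alpha^s|\le\alpha^q$. Conjugation by $D_j$ multiplies $E_{j,j'}$ by $\alpha$, so

$$
S^{\nu_0}D_jS^{\nu_1}D_j\cdots D_jS^{\nu_q}D_j^{-q}=I+\theta\sum_{s=0}^q\nu_s\alpha^s\,E_{j,j'}.
$$

Some $q\le C\log(2/\eta)$ gives the required accuracy. ∎

### 4.3 The Depth of Padding-Trained Networks

Two tasks remain. The background must be created and removed, and the factor $\alpha^{-N/2}$ in (3) must be cancelled. For the second task, we let the data rest on a negative background, where it contracts.

**Proposition 5** There are maps $H_{\mathrm{in}}$ and $H_{\mathrm{out}}$, composed respectively of $3p$ and $p$ maps of the form $\Delta_a\circ T$, with the following property. For every program $\Gamma$ with $m$ gates and every compact $K\subset\mathbb R^n$, there is a sequence $\mathbf u$ of length at most $Cd^2(m+d)$ such that

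$$
\Phi_{\mathbf u}=H_{\mathrm{out}}\circ\Gamma\circ H_{\mathrm{in}}\quad\text{on }K.
$$

**Proof** **Step 1.** Replace each gate $D_j^{-1}$ in $\Gamma$ by $\alpha D_j^{-1}=\prod_{j'\ne j}D_{j'}$. Then append fewer than $p$ copies of $\alpha I=\prod_jD_j$, so that the total number $r$ of replacements and appended copies is a multiple of $p$. Call the new word $\Gamma'$.

By Lemma 2, $\Gamma'$ is carried from $\mathbf 1$ to $\mathbf 1$ in $N_1\le4pn(m+p)$ steps. The condition on the exponents of $T$ gives $p\mid N_1$. Each of the $r$ new products contains a gate $D_j$, so $N_1\ge2r$. Hence

$$
s:=4p+N_1-2r
$$

is a positive multiple of $p$.

Multiply each translation vector in $\Gamma'$ by $\alpha^{s+r'}$, where $r'$ is the number of replacements that act before it. This does not change $N_1$, $r$, or $s$. All other gates are positively homogeneous, so now

$$
\Gamma'(\alpha^sz)=\alpha^{r+s}\,\Gamma(z). \tag{6}
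$$

**Step 2.** Take $G=0$, and let $F$ be the indicator of $(c+d,\infty)$ or of its complement. By Lemma 1, this gives two nonnegative waves. Between $t=0$ and $t=p$, one goes from $0$ to $\mathbf 1$ and the other from $\mathbf 1$ to $0$. By Lemma 2(1), they carry a map $H_3$ from $0$ to $\mathbf 1$ and a map $H_{\mathrm{out}}$ from $\mathbf 1$ to $0$, each in $p$ steps.

If $a(t)$ is a nonnegative wave and $\mu>0$, then Lemma 2(1) also carries $\Delta_{-a(t+1)}\circ T$ from $-\mu a(t)$ to $-\alpha\mu a(t+1)$. This map does not depend on $\mu$. The two waves above and the constant wave therefore carry

- a map $H_1$ from $0$ to $-\alpha^p\mathbf 1$ in $p$ steps;
- the map $(\alpha T)^s=\alpha^sI$ from $-\alpha^p\mathbf 1$ to $-\alpha^{p+s}\mathbf 1$ in $s$ steps;
- a map $H_2$, independent of $s$, from $-\alpha^{p+s}\mathbf 1$ to $0$ in $p$ steps.

Put $H_{\mathrm{in}}:=H_3\circ H_2\circ H_1$. By homogeneity and (6), the map

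$$
H_{\mathrm{out}}\circ\Gamma'\circ H_3\circ H_2\circ(\alpha^sI)\circ H_1=\alpha^{r+s}\,H_{\mathrm{out}}\circ\Gamma\circ H_{\mathrm{in}}
$$

is carried from $0$ to $0$. Thus it equals some $\Psi_{\mathbf u}$ on $K$. The number of steps is

$$
N=4p+s+N_1=2(r+s)\le8p+2N_1.
$$

The factor $\alpha^{-N/2}$ in (3) therefore cancels $\alpha^{r+s}$. ∎

**Theorem 6** Let $c_x<c$ and $c_y\le c$. Let $g:\mathbb R^{c_x\times d}\to\mathbb R^{c_y\times d}$ be an MLP of depth $L$ and width $cd$, with weights and biases in $[-B,B]$, where $B\ge1$. For $R\ge1$ and $\epsilon\in(0,1]$, put

$$
\Lambda:=d+L\log(2dB)+\log(R/\epsilon).
$$

Then there is a padding sequence $\mathbf u$ of length at most $Cd^4L\Lambda$ such that

$$
\|\mathrm{pr}\circ\Phi_{\mathbf u}\circ\iota(x)-g(x)\|\le\epsilon\qquad\text{for all }x\in[-R,R]^{c_x\times d}.
$$

**Proof** **Step 1.** We normalize the weight matrices. Inserting zero rows and columns gives $g=\mathrm{pr}\circ\bar g\circ\iota$, where the layers of $\bar g$ are $A_l(z)=X_lz+b_l$ with $X_l\in\mathbb R^{n\times n}$ and $\|X_l\|\le nB$.

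For $\delta\le1$, raise every singular value of $X_l$ that is below $\delta$ to $\delta$. The bound $\|X_l\|\le nB$ is preserved, and the output on the cube changes by at most $\delta e^{C\Lambda}$. We can therefore keep the change below $\epsilon/2$ with $\log(1/\delta)\le C\Lambda$.

For $l=L-1,\dots,1$ in turn, replace $(A_{l+1},A_l)$ by $(A_{l+1}\circ\Pi^{-1},\,\Pi\circ A_l)$. Here $\Pi$ is a permutation matrix times $\mathrm{diag}(t,1,\dots,1)$ with $t\in[\alpha,1]$, chosen so that the new $\det X_{l+1}$ lies in $\alpha^{\mathbb Z}$. Since $\Pi$ commutes with $\sigma$, the map $\bar g$ is unchanged.

Because $c_x<c$, the last coordinate of $\iota(x)$ is zero. We may thus multiply the last column of $X_1$ by a number of absolute value in $[\alpha,1]$ so that $\det X_1\in\alpha^{\mathbb Z}$ as well. For every $l$ we now have

$$
\det X_l\in\alpha^{\mathbb Z},\qquad \|X_l\|\le nB/\alpha,\qquad \|X_l^{-1}\|\le e^{C\Lambda}.
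$$

**Step 2.** We write $H_{\mathrm{out}}^{-1}\circ\bar g\circ H_{\mathrm{in}}^{-1}$ as a word in gates and planar factors.

Write $X_l=O_1\,\mathrm{diag}(s_1,\dots,s_n)\,O_2$ with $O_1,O_2\in SO(n)$ and $s_j>0$. Givens elimination expresses each of $O_1,O_2$ as a product of at most $n(n-1)/2$ rotations of consecutive coordinates.

Write $s_1\cdots s_j=t_j\alpha^{m_j}$ with $t_j\in(\alpha,1]$ and $m_j\in\mathbb Z$. Then $t_0=t_n=1$, $m_0=0$, and $s_j=\alpha^{m_j-m_{j-1}}t_j/t_{j-1}$. The diagonal matrix is therefore the product of the powers $D_j^{m_j-m_{j-1}}$ and the planar factors $\mathrm{diag}(t_j,1/t_j)$ on the coordinates $j,j+1$, for $j<n$. Here $|m_j-m_{j-1}|\le C\Lambda$.

The biases are translations, and $\sigma=\sigma_1\circ\dots\circ\sigma_n$. The maps $H_{\mathrm{in}}^{-1}$ and $H_{\mathrm{out}}^{-1}$ together consist of $4p$ maps $T^{-1}\circ\Delta_a^{-1}$. Each $\Delta_a^{-1}$ is a composition of maps $D_j^{-1}$ and $\sigma_j^{-1}$ on distinct coordinates. Moreover,

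$$
\sigma_j^{-1}=D_j^{-1}\circ J\circ\sigma_j\circ J,
$$

where $J$ is the half-turn of coordinate $j$ and an adjacent coordinate.

The resulting word has $q\le Cd^2L$ planar factors and at most $C(d^2+dL\Lambda)$ gates. Its exponents of $T$ sum to $-4p$.

**Step 3.** We bound the consecutive subwords of this word. A subword inside the factorization of one $X_l$ has norm at most $CdB$. Indeed, rotations are isometries, any partial product of the diagonal planar factors has norm at most $1/\alpha$, and any partial power of $D_j$ has norm at most $\max(1,s_j/\alpha)$.

By the definition of $V$ and by (5), $\|T^{\pm1}\|\le C$. Within $\Delta_a^{-1}$, each coordinate is stretched at most once, by $1/\alpha$. Thus a subword inside one $T^{-1}\circ\Delta_a^{-1}$ is $C$-Lipschitz.

Every subword consequently has Lipschitz constant at most $C^{4p}(CdB)^L\le e^{C\Lambda}$. All letters fix the origin, except for $L$ translations of norm at most $\sqrt nB$. So there is a number $\Omega\in[1,e^{C\Lambda}]$ that bounds

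- the Lipschitz constants of all subwords and of $H_{\mathrm{out}}$;
- the norms of all intermediate values of the word on $H_{\mathrm{in}}\circ\iota([-R,R]^{c_x\times d})$.

**Step 4.** Replace every planar factor by the program of Lemma 4 with

$$
\eta:=\frac{\epsilon}{2q\,\Omega^2(\Omega+1)},
$$

and call the resulting program $\Gamma$.

Suppose that the new intermediate values up to some letter are within $1$ of the old ones. Each replacement so far then creates an error of at most $\eta(\Omega+1)$, which the following exact subword amplifies by at most $\Omega$. By telescoping, the next error is at most

$$
q\,\Omega\,\eta(\Omega+1)=\frac{\epsilon}{2\Omega}\le1.
$$

By induction this bound holds throughout. Hence $H_{\mathrm{out}}\circ\Gamma\circ H_{\mathrm{in}}\circ\iota$ is within $\epsilon/2$ of $\bar g\circ\iota$ on the cube.

Since $\log(2/\eta)\le C\Lambda$, the program $\Gamma$ has at most $Cd^2L\Lambda$ gates. Proposition 5 completes the proof. ∎

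For a fixed MLP and a fixed cube, Theorem 6 gives depth $O(\log(1/\epsilon))$. No frozen kernel does better in general, even for linear targets. The proof counts linear pieces, as in Telgarsky (2016).

**Proposition 7** Fix any kernel with $c$ channels, and let $c_x=c_y=1$. For almost every $\theta\in\mathbb R$ there is $\kappa>0$ such that, for every $N\ge1$, every padding-trained network $f$ of depth $N$ satisfies

$$
\sup_{x\in[0,1]^d}\|f(x)-\theta x\|\ge\kappa\,\big(2^{n+1}(n+1)\big)^{-N}.
$$

**Proof** Consider the first coordinate of $f(te_1)$ for $t\in[0,1]$. Each layer cuts an interval of linearity into at most $n+1$ intervals. This function is therefore affine on some interval of length at least $(n+1)^{-N}$.

Its slope there is determined by which piece of $\sigma$ is used at each of the $nN$ neurons. Thus it belongs to a set $\mathcal S_N$ with at most $2^{nN}$ elements, independent of the padding. The error is at least $\frac12(n+1)^{-N}\operatorname{dist}(\theta,\mathcal S_N)$.

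The set of $\theta$ with $\operatorname{dist}(\theta,\mathcal S_N)<2^{-(n+1)N}$ has measure at most $2^{1-N}$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets and in none of the $\mathcal S_N$. Every such $\theta$ has the stated property. ∎

### 4.4 The Minimum Width for the Universal Property of Padding-Trained Networks

**Theorem 8** Let $d\ge1$ and $c\ge\max(2,c_x,c_y)$.

1. Padding-trained networks with the $c$-channel wave kernel have the universal property if and only if MLPs of width $cd$ have it.
2. They have the universal property whenever $c\ge c_x+c_y$.
3. CNNs with activation $\sigma$ and at most $c_x$ hidden channels do not have the universal property, even if all kernels, biases, and padding values are trained.

In particular, for $c_y=1$ the minimum number of channels is $c_x+1$, and one frozen kernel attains it for all $d$.

**Proof** We recall the standard argument that scalar MLPs on $\mathbb R^a$ of width $a$ are not universal. After adding zero rows and columns and perturbing the weights, such an MLP is a locally uniform limit of coordinate functions of homeomorphisms of $\mathbb R^a$. These functions are open maps, so their maximum over the unit ball is attained on the sphere. This property passes to uniform limits, and $1-\|x\|^2$ does not have it. Taking $a=c_xd$ proves statement 3. It also proves statement 1 for $c=c_x$, since then neither family is universal.

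For $c>c_x$, statement 1 follows from Theorem 6 and the fact that padding-trained networks are MLPs of width $cd$.

For statement 2 we use Theorem 1 of Hanin and Sellke (2017): every continuous map from $[0,1]^a$ to $\mathbb R^b$ is a uniform limit of ReLU networks with hidden widths at most $a+b$. The Tietze extension theorem and an affine change of variables give the same for any compact domain. The $k$-fold iterate of $\sigma$ is $\max(t,\alpha^kt)$, which converges to the ReLU locally uniformly. The theorem therefore holds for $\sigma$ at the same width. Take $a=c_xd$ and $b=c_yd$, and apply statement 1. ∎

The bound $c_x+c_y$ is sharp in further cases. For $c_x=c_y=3$, the theorem of Chu and Weinkove (2026) with $d=1$ shows that six is the least number of channels that works for all lengths.

We now return to the architecture of Hwang and Kang (2022), which has zero padding and one bias per channel.

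**Corollary 9** Zero padding CNNs with activation $\sigma$, kernel size three, and $c_x+c_y+2$ hidden channels have the universal property under all of the following restrictions. The kernels depend only on $c_x,c_y,\alpha$. All layers except the first and last share one kernel. At most two biases in each layer are nonzero.

**Proof** Let $c=c_x+c_y$. Add two channels $b^-,b^+$ whose incoming kernels are zero and whose biases in layer $t$ are $\sigma^{-1}(u_t^-)$ and $\sigma^{-1}(u_t^+)$. After activation they are constant, with values $u_t^-$ and $u_t^+$.

As in Hwang and Kang (2022), a zero padding difference of a constant channel is supported at one end. Hence

$$
(W\circledast_0h)_i+(b_i^--b_{i-1}^-)\,W_{-1}\mathbf 1_c+(b_i^+-b_{i+1}^+)\,W_1\mathbf 1_c=(W\circledast_{u_t}h)_i .
$$

The left side defines the shared kernel. Let the first layer apply $\iota$ and the last apply $\mathrm{pr}$. The network computes $\mathrm{pr}\circ\Phi_{\mathbf u}\circ\iota\circ\sigma$. To approximate $f$ on $K$, apply Theorem 8 to $f\circ\sigma^{-1}$ on $\sigma(K)$. ∎

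All padding values can also be supplied once, as a frame around the input. A convolution without padding shortens a signal by two, so $N$ such layers map length $d+2N$ to length $d$.

**Corollary 10** Let $c=c_x+c_y$. There are a bias-free ReLU layer with $2c+3$ channels, kernel size three, and no padding, and a pointwise linear readout, with the following property. Let $d\ge1$ and $\epsilon>0$, let $K\subset\mathbb R^{c_x\times d}$ be compact, and let $f\in C(K,\mathbb R^{c_y\times d})$. Then there are $N$ and a frame of $N$ positions on each side such that, for every $x\in K$, placing $x$ with zero extra channels inside the frame, applying the layer $N$ times, and reading out gives $f(x)$ within $\epsilon$.

**Proof** The channels are $h^+,h^-\in\mathbb R^c$ and three scalars $\mu,b^-,b^+$. Write $h:=h^+-\alpha h^-$, and let the readout be $\mathrm{pr}(h)$. Put

$$
z_i:=W_{-1}\Big(h_{i-1}+\big(b^-_{i-1}-\tfrac12\mu_{i-1}\big)\mathbf 1_c\Big)+W_0h_i+W_1\Big(h_{i+1}+\big(b^+_{i+1}-\tfrac12\mu_{i+1}\big)\mathbf 1_c\Big).
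$$

The layer is

$$
h_i^\pm\leftarrow\mathrm{ReLU}\big(\pm z_i-2\alpha^{-1/2}\mu_i\mathbf 1_c\big),\qquad \mu_i\leftarrow\mathrm{ReLU}(\mu_i),\qquad b_i^\pm\leftarrow\mathrm{ReLU}\big(b^\pm_{i\pm1}-\mu_{i\pm1}+\mu_i\big).
$$

Take $\mathbf u$ of length $N$ from Theorem 8. Initially, let $h^+=\iota(x)$ on $[1,d]$. On the frame, let $\mu=M$ and

$$
b^-_{1-t}=M/2+u_t^-,\qquad b^+_{d+t}=M/2+u_t^+\qquad(1\le t\le N).
$$

All other entries are zero.

For large $M$ we have $0\le b_i^\pm\le\mu_i$, and the layer preserves this inequality. Thus $b^\pm$ stays zero on $[1,d]$. On the left part of the frame $b^-$ moves one position inward at each step, and so does $b^+$ on the right part.

The entries of $W_{\pm1}\mathbf 1_c=\alpha^{-1/2}Pe_c$ lie in $(0,\alpha^{-1/2})$. The terms involving $b^\pm$ and $\mu$ therefore contribute at most $\alpha^{-1/2}M$ in absolute value to each entry of $z_i$.

Suppose that before step $t$ the signal $h$ vanishes on the frame and equals $\Phi_{(u_1,\dots,u_{t-1})}(\iota(x))$ on $[1,d]$. This is true for $t=1$. The remaining terms of $z_i$ are then bounded on $K$ independently of $M$, so $h^\pm$ stays zero on the frame for large $M$. On $[1,d]$ we have $z=W\circledast_{u_t}h$, and the new $h$ is

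$$
\mathrm{ReLU}(z)-\alpha\,\mathrm{ReLU}(-z)=\Phi_{u_t}(h).
$$

By induction, the output is $\mathrm{pr}\circ\Phi_{\mathbf u}\circ\iota(x)$. ∎

**Remark 11** The choice of kernel matters. A kernel with nonnegative entries gives only order-preserving maps, whatever the padding. A kernel whose zero padding convolution has norm at most one gives only $1$-Lipschitz maps.

## 5. Conclusion

We showed that the padding of a CNN can contain the whole description of the function that it computes. One explicit layer, with two trainable numbers per repetition, is universal for every signal length, and it needs no more neurons per layer than the multiple of $d$ that a fully connected network needs.

The results concern one-dimensional signals, piecewise linear activations, and exact arithmetic. The padding values in the construction are very large, and we make no claim about finding them by gradient descent. We also do not claim that the dependence on $d$ in Theorem 6 is optimal. It remains to determine which other kernels are universal through their padding, whether bounded padding values suffice, and whether images admit a layer with the same number of channels.
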